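# State Merging for Predictive Robot Programming: Sharp Bounds on State Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that suggests waypoints to a robot programmer needs a model whose states lie in the right places. Dixon, Dolan, and Khosla learn a continuous-density hidden Markov model by merging waypoints into nodes whose sum of squares is at most $\epsilon$. They bound the probability that a target state of variance $\tau$ is represented to within $\gamma$. Their bound is vacuous unless $\gamma>\sqrt\epsilon+\sqrt\tau$, and it does not approach one as the number of tasks $M$ grows.

In this paper, we remove both limitations. We show that if the most similar nodes are merged first, the worst-case failure probability decays exponentially for every $\gamma>\sqrt\tau$. We find the exponent exactly, and it does not depend on $\epsilon$. For Gaussian emissions in dimension $d$, the error is $O((\log M/M)^{1/(d+2)})$ at every fixed $\epsilon$. The running time remains quadratic, and the number of states is within a logarithmic factor of the global minimum. We also find the exact worst-case failure probability of merging in order of arrival, and show that for this order the term $\sqrt\epsilon$ cannot be removed.

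## 1 Introduction

Much of the effort of programming a manipulator goes into specifying *waypoints*, the positions that the robot must visit. Predictive Robot Programming (PRP), introduced by Dixon et al. (2004), reduces this effort by predicting waypoints from earlier tasks. It models the user by a Continuous-Density Hidden Markov Model (CDHMM), whose states are found by merging similar waypoints. A threshold $\epsilon$ limits how much can be merged into one state.

The main theorem of that work, its Theorem 6, measures how well the learned states match those of the user. Suppose that a target state is occupied at time $n$ with probability $p_*$, and that its emissions have total variance $\tau$. For $\gamma>\sqrt\epsilon$, the theorem says that the model learned from $M$ tasks has a state at depth $n$ whose mean is within $\gamma$ of the target mean, with probability exceeding
$$\left(1-(1-p_*)^M\right)\left(1-\frac{\tau}{(\gamma-\sqrt\epsilon)^2}\right).\tag{1}$$
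The second factor does not improve with more data, and the authors interpret it as an inherent error rate. It also suggests that merging has a permanent cost of $\sqrt\epsilon$ in accuracy.

Dixon et al. describe two orders of merging. Their overview repeatedly merges the most similar pair of nodes, which we call *best-first* merging. Their pseudocode, `Learn-Structure`, places each waypoint as it arrives. Equation 1 is stated for the pseudocode, but its proof applies to either order.

In this paper, we determine the worst-case behavior of both. Define
$$f(r)=\begin{cases}1-p_*\left(1-\tau/r^2\right),& r>\sqrt\tau,\\ 1,& r\le\sqrt\tau.\end{cases}\tag{2}$$
The worst-case failure probabilities are as follows.

| Order of merging | Worst-case failure probability | Tends to zero exactly when |
|---|---|---|
| Arrival (Theorem 9) | $f(\gamma-\sqrt\epsilon)^M$ | $\gamma>\sqrt\epsilon+\sqrt\tau$ |
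| Best-first (Theorems 5 and 10) | $f(\gamma)^M e^{o(M)}$ | $\gamma>\sqrt\tau$ |

The second row is our main result, and it requires no assumption on the target beyond those behind Equation 1. Throughout the range $\gamma>\sqrt\epsilon$, no merging method with threshold $\epsilon$ has a better exponent. The proof rests on a deterministic fact. In any ball of radius $\delta$, best-first merging leaves only about $\epsilon/\delta^2$ waypoints farther than $\delta$ from their node means, whatever the rest of the data may be.

Section 2 reviews earlier work. Section 3 analyzes the accuracy, running time, and model size of best-first merging. Section 4 constructs targets that show how sharp these results are, and Section 5 concludes.

## 2 Related Work

State merging has long been used to induce the structure of probabilistic automata. Stolcke and Omohundro (1994) merge best-first under a Bayesian score. Ron et al. (1998) prove guarantees for acyclic automata with a finite alphabet and distinguishable states. The closest work to ours is that of Dixon et al. (2004), from which we take the model, the similarity measure, both orders of merging, and the criterion of success. We know of no later sharpening of Equation 1.

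Other researchers recover the parameters of a hidden Markov model under rank or separation conditions (Hsu et al., 2012; Pham et al., 2026). We assume neither, and ask only that each target state have a nearby representative. This criterion resembles list-decodable mean estimation (Charikar et al., 2017), in which Chen et al. (2025) obtain arbitrary accuracy for Gaussians with identity covariance. Those estimators construct a list of candidate means freely. Ours must be the means of a partition of the waypoints, since the partition also determines the transitions.

In cluster analysis, best-first merging with this measure is the classical minimum sum-of-squares linkage (Podani, 1989). It differs from Ward's method, analyzed by Großwendt et al. (2019), which minimizes the *increase* in the sum of squares. Ackermann et al. (2014) analyze complete linkage in fixed dimension by dividing the merges into phases and applying a volume argument in each. We borrow that idea. Their results concern a global clustering cost, whereas representing one state requires control near one prescribed point. We obtain this control from a weighted potential that contracts in every phase. The exponent $d/(d+2)$ and the moment condition in our bound on model size are familiar from quantization theory (Graf & Luschgy, 2000).

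## 3 The Learning Algorithm

### 3.1 Representing Waypoints and States

Waypoints lie in $\mathbb R^d$, with $d=7$ in PRP. Distances are measured by $\|x\|_C^2=x^{\mathsf T}Cx$ for a positive definite matrix $C$. We replace $x$ by $C^{1/2}x$, so that the norm is Euclidean. Repeated waypoints are treated as distinct elements. We write $\omega_d$ for the volume of the unit ball, and $c_d$ for a constant that depends only on $d$ and may change between occurrences. Throughout, $\epsilon>0$.

For a finite nonempty set $A$, let $\langle A\rangle$ be its mean and let $\mu(A)=\sum_{x\in A}\|x-\langle A\rangle\|^2$. For any point $u$ and disjoint sets $A,B$, expanding the squares gives
$$\sum_{x\in A}\|x-u\|^2=\mu(A)+|A|\,\|\langle A\rangle-u\|^2,\tag{3}$$
$$\mu(A\cup B)=\mu(A)+\mu(B)+\frac{|A||B|}{|A|+|B|}\|\langle A\rangle-\langle B\rangle\|^2.\tag{4}$$
If $A\subseteq A'$, then Equation 3 with $u=\langle A'\rangle$ gives
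$$\mu(A)\le\mu(A'),\qquad \|\langle A\rangle-\langle A'\rangle\|^2\le\mu(A')/|A|.\tag{5}$$

**Definition 1.** *A partition of the waypoints into nodes is $t$-feasible if $\mu(A)\le t$ for every node $A$. It is $t$-compact if, in addition, $\mu(A\cup B)>t$ for all distinct nodes $A,B$. A merging method is any rule that returns an $\epsilon$-feasible partition.*

Dixon et al. require the second condition only for nodes at equal depth, but their algorithm satisfies it for all pairs.

Each task traces a path through the nodes, and their function `graph-to-HMM` converts the counts along these paths into a CDHMM. We need only two of its properties. The state for node $A$ has emission mean $\langle A\rangle$, and every observed initial node and transition receives positive probability. A state is *at depth $n$* if it can be occupied at time $n$. In particular, a node that holds the time-$n$ waypoint of some task is at depth $n$.

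The tasks are $M$ independent runs of a target CDHMM, with prescribed lengths that include time $n$. They contain $T$ waypoints in total. Fix a target state $q_*$ that is occupied at time $n$ with probability $p_*>0$. Let $u^*$ be its emission mean, and let $\tau=\mathrm E\{\|x-u^*\|^2\mid q_*\}<\infty$. In the original coordinates, $\tau=\operatorname{tr}[C\operatorname{Var}(x\mid q_*)]$. By Chebyshev's inequality, the time-$n$ waypoint of a task satisfies
$$\Pr\{\|x_n-u^*\|<r\}\ge 1-f(r).\tag{6}$$

**Definition 2** (Dixon et al., 2004). *The estimate $\gamma$-represents $q_*$ if some state at depth $n$ has mean at distance less than $\gamma$ from $u^*$.*

Otherwise, we say that the estimate *fails*. For a given method and fixed $d,\epsilon,\gamma,p_*,\tau$, let $F(M)$ be the supremum of the failure probability over all targets, depths, and task lengths.

### 3.2 Learning Algorithm Derivation

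`Learn-Structure` reads the tasks one after another. It adds each waypoint $x$ to the node $A$ that minimizes $\mu(A\cup\{x\})$, and opens a new node if no value is at most $\epsilon$. A well-placed waypoint can therefore be captured by a distant node before its natural neighbors arrive. Best-first merging lets neighbors combine before larger merges are considered.

**Algorithm** `Merge-Best-First`

1. Give each waypoint its own node, and record these nodes.
2. While more than one node remains, choose distinct nodes $A,B$ such that $\mu(A\cup B)\le\min\{\mu(A\cup D),\mu(B\cup D)\}$ for every other current node $D$. Replace them by $A\cup B$, and record this node.
3. For $t>0$, let $\mathcal P_t$ consist of the recorded nodes that are maximal under inclusion among those with $\mu\le t$. Return $\mathcal P_\epsilon$.

The globally most similar pair is always a valid choice in Step 2. With that choice, the merge costs are nondecreasing by Equation 5, so $\mathcal P_\epsilon$ is obtained by stopping when no similar pair remains. This is the procedure in the overview of Dixon et al. Our results hold for every valid sequence of choices.

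The useful feature of this order is that it produces compact partitions at all thresholds simultaneously.

**Lemma 1.** *Each $\mathcal P_t$ is a $t$-compact partition, and $\mathcal P_s$ refines $\mathcal P_t$ for $s\le t$.*

*Proof.* The recorded nodes form a tree whose leaves have $\mu=0$. Hence the $\mathcal P_t$ are nested feasible partitions.

Take distinct $A,B\in\mathcal P_t$. Suppose that $A$ is merged away no later than $B$, and let $A'$ be its partner. By maximality, $\mu(A\cup A')>t$. Just before this merge, $B$ is a union of current nodes. If $D$ is one of them, then
$$t<\mu(A\cup A')\le\mu(A\cup D)\le\mu(A\cup B).\qquad\square$$

### 3.3 Learning Algorithm Running Time

The quadratic running time of `Learn-Structure` can be retained by using the nearest-neighbor chain (Murtagh, 1983).

**Theorem 2.** *In fixed dimension, `Merge-Best-First` can be executed in $O(T^2)$ time.*

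*Proof.* Store $|A|$, $\langle A\rangle$, and $\mu(A)$ for each node, so that Equation 4 takes constant time. Maintain a stack in which each entry is a most similar node to the entry beneath it. When the stack is empty, push any node. Otherwise, find a most similar node to the top entry, breaking ties in favor of the entry beneath. If it is the entry beneath, pop both and merge them. If not, push it.

The merge costs of consecutive entries strictly decrease up the stack, so a node already on the stack is never pushed again. By Equation 5, a merged node is no more similar to a third node than its parts were. The stack property therefore survives each merge. Each of the $2T-1$ recorded nodes is pushed at most once, so there are $O(T)$ searches, each of cost $O(T)$. $\square$

### 3.4 Bounding Node Drift

By Equation 5, a node with many waypoints cannot move far. We therefore need to show that nodes with few waypoints are rare.

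Intuitively, a node $A\in\mathcal P_t$ claims a volume $(t/|A|)^{d/2}$. When the threshold slightly more than doubles, the nodes that merge give up a fixed fraction of their claimed volume. The nodes that do not merge are far apart, so their claims fit into the available space. The next lemma makes this precise, with a weight that discounts distant nodes.

**Lemma 3.** *Let $u\in\mathbb R^d$, and let $\psi:[0,\infty)\to(0,\infty)$ be convex and nondecreasing. Define*
$$\kappa(A)=\sum_{x\in A}\psi(\|x-u\|),\qquad \phi_t(A)=\left(1+\frac{\kappa(A)}t\right)^{-d/2},\qquad I=d\int_0^\infty\frac{z^{d-1}}{\psi(z)^{d/2}}\,dz.$$
*Then, for every set of waypoints and every $t>0$,*
$$\Phi_t:=\sum_{A\in\mathcal P_t}\phi_t(A)\le 6\left(1+(16(d+1))^{d/2}I\right).$$

*Proof.* Let $s=td/(2d+2)$. Call a node of $\mathcal P_t$ *idle* if it also belongs to $\mathcal P_s$.

A node $A$ that is not idle contains two distinct nodes $A_1,A_2\in\mathcal P_s$. Thus
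$$1+\frac{\kappa(A)}t\ge\frac d{d+1}\left(1+\frac{\kappa(A_1)+\kappa(A_2)}{2s}\right).$$
By the convexity of $y\mapsto(1+y)^{-d/2}$ and the inequality $\sqrt e/2<5/6$,
$$\phi_t(A)\le\left(1+\frac1d\right)^{d/2}\frac{\phi_s(A_1)+\phi_s(A_2)}2\le\frac56\big(\phi_s(A_1)+\phi_s(A_2)\big).$$
These nodes together contribute at most $\frac56\Phi_s$.

For distinct idle nodes $A,B$, Lemma 1 and Equation 4 give
$$\min(|A|,|B|)\,\|\langle A\rangle-\langle B\rangle\|^2>t-2s=\frac t{d+1}.$$
With $\rho_A=\sqrt{t/((d+1)|A|)}$, this reads
$$\|\langle A\rangle-\langle B\rangle\|>\max(\rho_A,\rho_B).$$
The balls $U_A$ with center $\langle A\rangle$ and radius $\rho_A/2$ are therefore disjoint.

Let $A_0$ be an idle node whose mean is nearest to $u$, if any idle node exists. It contributes at most 1. For any other idle node $A$, put $z_A=\|\langle A\rangle-u\|$. Then $\rho_A<\|\langle A\rangle-\langle A_0\rangle\|\le2z_A$, so every $y\in U_A$ has $\|y-u\|\le2z_A$. The function $x\mapsto\psi(\|x-u\|)$ is convex, and Jensen's inequality gives
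$$\kappa(A)\ge|A|\,\psi(z_A)\ge|A|\,\psi(\|y-u\|/2).$$
Consequently $\phi_t(A)\le(d+1)^{d/2}\rho_A^d\,\psi(\|y-u\|/2)^{-d/2}$. Averaging over $U_A$ yields
$$\phi_t(A)\le\frac{(4(d+1))^{d/2}}{\omega_d}\int_{U_A}\psi(\|y-u\|/2)^{-d/2}\,dy.$$
The balls are disjoint, and the integral over $\mathbb R^d$ equals $2^d\omega_dI$. Hence
$$\Phi_t\le\tfrac56\Phi_s+1+(16(d+1))^{d/2}I.$$
Since $\sup_t\Phi_t\le T$ is finite, taking the supremum over $t$ proves the lemma. $\square$

Our main choice of weight is
$$\psi_{g,R}(z)=(g^2+z^2)\max(1,z/R),\qquad 0<g\le R.$$
It is convex, being a product of nonnegative, nondecreasing convex functions. On $[0,g]$, $[g,R]$, and $[R,\infty)$ it is at least $g^2$, $z^2$, and $z^3/R$ respectively. Integrating over these intervals gives
$$I\le3+d\log(R/g).\tag{7}$$

**Definition 3.** *A waypoint $x$ is $\delta$-anchored if $\|x-\langle A'\rangle\|<\delta$ for every finite set of points $A'$ that contains the node of $x$ in $\mathcal P_\epsilon$ and has $\mu(A')\le\epsilon$.*

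An anchored waypoint is close to its node mean, and remains so whatever is later added to the node within the threshold.

**Lemma 4.** *Let $u\in\mathbb R^d$ and $0<\delta<\gamma$. For every set of waypoints, at most*
$$K(\gamma,\delta)=c_d\,\frac{\epsilon\,\gamma^d}{\delta^{d+2}}\log\left(e+\frac{\epsilon}{\gamma^2}\right)$$
*waypoints with $\|x-u\|\le\gamma-\delta$ are not $\delta$-anchored.*

*Proof.* Write $\Lambda=\log(e+\epsilon/\gamma^2)$. We first count the waypoints in small nodes at a single threshold. Let $t\le\epsilon$ and $0<\sigma\le\gamma$, and consider the nodes
$$A\in\mathcal P_t\quad\text{with}\quad\|\langle A\rangle-u\|\le\gamma\quad\text{and}\quad|A|\le t/\sigma^2.\tag{8}$$
Apply Lemma 3 with $\psi_{\gamma,R}$ and $R=\gamma+\sqrt\epsilon$. Equation 7 gives $I\le(d+3)\Lambda$, so $\Phi_t\le c_d\Lambda$.

By Equation 5, every waypoint of such a node is within $R$ of $u$. Equation 3 then gives
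$$\kappa(A)=\mu(A)+|A|\left(\gamma^2+\|\langle A\rangle-u\|^2\right)\le t+2\gamma^2t/\sigma^2,$$
so $\phi_t(A)\ge(\sigma/2\gamma)^d$. There are thus at most $c_d\Lambda(\gamma/\sigma)^d$ nodes satisfying Equation 8. The number of waypoints they hold is at most
$$c_d\,\Lambda\,\gamma^d\,t\,\sigma^{-d-2}.\tag{9}$$

We next follow one waypoint through the thresholds. For $j\ge0$, put
$$t_j=2^{-j}\epsilon,\qquad\sigma_j=\tfrac12(1-\theta)\theta^j\delta,\qquad\text{where }\theta=2^{-1/(2d+4)}.$$
Let $\|x-u\|\le\gamma-\delta$, and let $A_j$ be the node of $x$ in $\mathcal P_{t_j}$. Let $A_{-1}$ be any set $A'$ as in Definition 3. For every $j\ge0$ we have $A_j\subseteq A_{j-1}$ and $\mu(A_{j-1})\le2t_j$. Also $\|x-\langle A_j\rangle\|\le\sqrt{t_j}\to0$.

Call $j\ge0$ *light* if $|A_j|\le t_j/\sigma_j^2$. Only finitely many indices are light, because $t_j/\sigma_j^2\to0$. If $j$ is not light, Equation 5 gives
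$$\|\langle A_j\rangle-\langle A_{j-1}\rangle\|\le\sqrt2\,\sigma_j.$$
These bounds sum to $\delta/\sqrt2$. Hence $x$ is $\delta$-anchored if no index is light.

Otherwise, let $j$ be the largest light index. Summing over the larger indices gives $\|x-\langle A_j\rangle\|<\delta$. Thus $A_j$ satisfies Equation 8 with $(t,\sigma)=(t_j,\sigma_j)$. By Equation 9, the number of waypoints in the ball that have a light index is at most
$$c_d\Lambda\gamma^d\sum_{j\ge0}t_j\sigma_j^{-d-2}=c_d\Lambda\gamma^d\epsilon\left(\frac2{(1-\theta)\delta}\right)^{d+2}\sum_{j\ge0}2^{-j/2}.$$
This has the stated form. $\square$

### 3.5 Bounding State Error

The number $K$ does not depend on the amount of data. Once more than $K$ tasks have passed near $u^*$ at time $n$, merging cannot carry all of them away. This gives our main result.

**Theorem 5.** *Estimate a CDHMM from $M$ tasks with `Merge-Best-First` and `graph-to-HMM`, using any $\epsilon>0$. Let $0<r<\gamma$, and let $\beta=\Pr\{\|x_n-u^*\|\le r\}\ge1-f(r)$. Then*
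$$\Pr\{\text{the estimate }\gamma\text{-represents }q_*\}\ \ge\ \Pr\{\mathrm{Bin}(M,\beta)>K(\gamma,\gamma-r)\}.\tag{10}$$
*Consequently, for fixed $d,\epsilon,\gamma,p_*,\tau$,*
$$F(M)\le f(\gamma)^M\exp\left(O\big(M^{(d+2)/(d+3)}\log M\big)\right).\tag{11}$$

*Proof.* The number of time-$n$ waypoints within $r$ of $u^*$ has distribution $\mathrm{Bin}(M,\beta)$. If it exceeds $K(\gamma,\gamma-r)$, then one of them is $(\gamma-r)$-anchored by Lemma 4. Its node is at depth $n$, and the node mean is at distance less than $\gamma$ from $u^*$. This proves Equation 10.

For large $M$, take $r=\gamma-M^{-1/(d+3)}$ and $k=\lfloor K(\gamma,\gamma-r)\rfloor$, so that $k=O(M^{(d+2)/(d+3)})$. Failure requires some $M-k$ tasks to miss the ball. Therefore
$$F(M)\le\binom Mk f(r)^{M-k}\le\left(\frac M{f(\gamma)}\right)^k f(r)^M.$$
The function $\log f$ is Lipschitz near $\gamma$, so $f(r)^M\le f(\gamma)^M\exp(O(M^{(d+2)/(d+3)}))$. This proves Equation 11. $\square$

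Because Equation 10 involves the actual probability $\beta$, it also applies below the scale $\sqrt\tau$. Let $E_M$ be the distance from $u^*$ to the nearest mean of a depth-$n$ state, in the model learned from the first $M$ tasks of an infinite sequence.

**Corollary 6.** *For every fixed $\epsilon>0$, best-first merging has the following properties.*

*(a) If $\gamma\ge2\sqrt\tau$, the failure probability is at most $\alpha\in(0,1)$ whenever*
$$M\ge\frac{c_d}{p_*}\left(\frac\epsilon{\gamma^2}\log\left(e+\frac\epsilon{\gamma^2}\right)+\log\frac1\alpha\right).$$

*(b) Almost surely, $\limsup_M E_M$ is at most the distance from $u^*$ to the support of the emission distribution of $q_*$. In particular, $E_M\to0$ if the support contains $u^*$.*

*(c) If the emission density of $q_*$ is bounded away from zero near $u^*$, as it is for a Gaussian, then almost surely $E_M=O((\log M/M)^{1/(d+2)})$.*

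*Proof.* Whenever $M\beta\ge2K$, Equation 10 and the Chernoff bound show that the failure probability is at most $e^{-M\beta/8}$.

For (a), take $r=\gamma/\sqrt2$, which gives $\beta\ge p_*/2$.

For (b), fix rational $r<\gamma$, both larger than the stated distance. Then $\beta>0$ and $K$ is constant, so the Borel–Cantelli lemma applies.

For (c), take $\gamma=2r=D(\log M/M)^{1/(d+2)}$ with $D\ge1$. For large $M$, we have $\beta\ge b_1\gamma^d$ and $K\le b_2\gamma^{-2}\log M$, where $b_1,b_2>0$ do not depend on $D$ or $M$. Choose $D$ so that $b_1D^{d+2}\ge2b_2$. Then $M\beta\ge2K$ and $M\beta\ge b_1M^{2/(d+2)}$, so the Borel–Cantelli lemma applies again. $\square$

For a concrete comparison, take Gaussian emissions in dimension 7, with $C$ equal to the inverse covariance and $\epsilon=8.4$, a threshold that Dixon et al. use as an illustration. Then $\tau=7$, and Equation 1 is vacuous for $\gamma\le5.5$. Corollary 6 gives a success probability tending to one for every $\gamma>0$.

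Although the similarity measure ignores the order of the waypoints, the guarantee extends to whole sequences.

**Corollary 7.** *Suppose that the target begins with the states $q_0,\dots,q_n$ with probability $p$. Let their emission means be $u_i$ and their total variances be $\tau_i\le r^2$, where $0<r<\gamma$. Put $\beta=p\prod_i(1-\tau_i/r^2)$. With probability at least*
$$\Pr\{\mathrm{Bin}(M,\beta)>(n+1)K(\gamma,\gamma-r)\},$$
*the best-first estimate has an initial state sequence of positive probability whose $i$th mean is within $\gamma$ of $u_i$ for every $i\le n$.*

*Proof.* Emissions are independent given the states. Each task therefore satisfies $\|x_i-u_i\|\le r$ for all $i\le n$ with probability at least $\beta$. For each $i$, Lemma 4 shows that at most $K(\gamma,\gamma-r)$ of these tasks have a time-$i$ waypoint that is not $(\gamma-r)$-anchored. Any remaining task traces the required sequence. $\square$

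The guarantee is also compatible with incremental learning. Suppose that later tasks are inserted into $\mathcal P_\epsilon$ by the rule of `Learn-Structure`. Nodes only grow and remain feasible, so by Definition 3 the representative found in Theorem 5 stays within $\gamma$ of $u^*$. It therefore suffices to rebuild the model whenever the number of tasks reaches a power of two. For tasks of equal length, the total time is still $O(T^2)$, and Equation 10 holds with $M$ replaced by the last such power.

### 3.6 Bounding Model Complexity

A model with enough states can represent anything, so we must check that accuracy has not been obtained by keeping too many. Compactness alone gives a local minimum of the number of nodes. Lemma 3 allows a comparison with the global minimum $v^*$ over all $\epsilon$-feasible partitions.

**Theorem 8.** *(a) For every set of $T$ waypoints, $|\mathcal P_\epsilon|\le c_d\,v^*\log(eT)$.*

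*(b) Suppose that the tasks have a common fixed length, and that all emissions have a finite moment of some order $s>2$. Then, almost surely, both $|\mathcal P_\epsilon|$ and $v^*$ are $\Theta(M^{d/(d+2)})$.*

*Proof.* (a) Let $Z$ be the set of node means of a smallest feasible partition, and let $D(x)$ be the distance from $x$ to $Z$. Since $\sum_xD(x)^2\le v^*\epsilon$, at most $v^*$ nodes $A\in\mathcal P_\epsilon$ have $\sum_{x\in A}D(x)^2>\epsilon$.

Every other node $A$ contains a waypoint with $\|x-\langle A\rangle\|^2+D(x)^2\le2\epsilon/|A|$. Some $u\in Z$ therefore has $|A|\,\|\langle A\rangle-u\|^2\le4\epsilon$, and Equation 3 gives $\sum_{x\in A}\|x-u\|^2\le5\epsilon$. Assign $A$ to this $u$.

Apply Lemma 3 at $u$ with $\psi_{g,R}$, where $g^2=\epsilon/T$ and $R^2=5\epsilon$. Each assigned node has $\kappa(A)\le6\epsilon$, and hence $\phi_\epsilon(A)\ge7^{-d/2}$. By Equation 7, at most $c_d\log(eT)$ nodes are assigned to $u$. Summing over $Z$ proves (a).

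(b) Apply Lemma 3 with $u=0$ and $\psi(z)=\epsilon(1+z)^s$, for which $I<\infty$. Put $w_A=1+\kappa(A)/\epsilon$. By the strong law of large numbers,
$$\sum_{A\in\mathcal P_\epsilon}w_A\le2\sum_x(1+\|x\|)^s=O(M).$$
Hölder's inequality now gives
$$v^*\le|\mathcal P_\epsilon|\le\Big(\sum_Aw_A\Big)^{d/(d+2)}\Big(\sum_Aw_A^{-d/2}\Big)^{2/(d+2)}=O(M^{d/(d+2)}).$$

For the lower bound, let $P$ be the law of the first waypoint of a task, and let $P_M$ be its empirical law. Since $P$ has a density, there is $\nu>0$ such that sets of volume at most $\nu$ have probability at most $1/4$. Put $v=\lceil bM^{d/(d+2)}\rceil$ and $\sigma^2=2v\epsilon/M$. For a small constant $b>0$ and all large $M$, we have $v\omega_d\sigma^d\le\nu$.

If $v^*\le v$, then at least half of the first waypoints lie within $\sigma$ of $Z$. Some union $U$ of $v$ balls then has $P_M(U)-P(U)\ge1/4$.

We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). If a class of sets picks out at most $S$ subsets of any $M$ points, then
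$$\Pr\Big\{\sup_U|P_M(U)-P(U)|>\eta\Big\}\le8Se^{-M\eta^2/32}.$$
Balls have VC dimension at most $d+2$, so for unions of $v$ balls Sauer's lemma gives $S\le(M+1)^{(d+2)v}=e^{o(M)}$. With $\eta=1/5$, the probabilities are summable. Almost surely, $v^*>v$ for all large $M$. $\square$

## 4 Worst-Case Targets

We now show that `Learn-Structure` cannot satisfy Theorem 5, and that there is little room to improve on best-first merging.

### 4.1 Methodology

Let $e_1$ be a unit vector. To emit *near* a point means to emit uniformly from the ball of radius $\iota$ about it. The radius $\iota>0$ is chosen after the other parameters and is as small as needed. We describe a target by listing its emissions in order. Recording the time and any initial random choice in the hidden state turns such a list into a finite CDHMM with stationary transitions.

Two constructions end each task in the same way. Fix $a>\sqrt\tau$, and let
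$$\chi=\frac{\tau-\iota^2d/(d+2)}{a^2}\in(0,1).$$
The state $q_*$ emits near each of $ae_1$ and $-ae_1$ with probability $\chi/2$, and near the origin otherwise. Its mean is $u^*=0$ and its total variance is $\tau$. The last waypoint of a task comes from $q_*$ with probability $p_*$, and otherwise from a state that emits near $ae_1$.

Call a task *bad* if its last waypoint is emitted near $\pm ae_1$. This has probability $1-p_*+p_*\chi$, which tends to $f(a)$ as $\iota\to0$.

### 4.2 Performance of Merging in Order of Arrival

The next construction prepares a fresh node in every task to capture the last waypoint.

**Theorem 9.** *Every merging method has $F(M)\le f(\gamma-\sqrt\epsilon)^M$. For `Learn-Structure`, equality holds for all $d,M\ge1$, all $\epsilon,\gamma,\tau>0$, and all $p_*\in(0,1]$.*

*Proof.* As in the proof of Equation 1, every waypoint is within $\sqrt\epsilon$ of its node mean. Failure therefore requires all $M$ time-$n$ waypoints to be at distance at least $\gamma-\sqrt\epsilon$ from $u^*$. Independence and Equation 6 give the upper bound.

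For the lower bound, fix $a>\max(\sqrt\tau,\gamma-\sqrt\epsilon)$. The open interval
$$J=\big(\max(\gamma,\sqrt\epsilon,a),\ a+\sqrt\epsilon\big)$$
is nonempty. For an integer $L$, choose $h_1,\dots,h_L$ and $\zeta>0$ so that the intervals $[h_i-2\zeta,h_i+2\zeta]$ are disjoint and contained in $J$. The *sites* $\pm h_ie_1$ are then more than $4\zeta$ apart. Put $m=\lceil\epsilon/\zeta^2\rceil$ and $k=2Mm$. Take $\iota<\zeta$ so small that
$$k\iota^2+(h_i-a+\iota)^2\le\epsilon\quad\text{for every }i.\tag{12}$$

A task chooses $i$ uniformly. It emits a block of $k$ waypoints near $h_ie_1$, then a block of $k$ near $-h_ie_1$, and then the last waypoint of Section 4.1. With probability at least $(1-M^2/L)(1-p_*+p_*\chi)^M$, the indices are distinct and every task is bad. On this event, we prove two claims by induction over the input:

- each block opens exactly one node, which receives at least $m$ waypoints of that block;
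- the last waypoint of a task opens no node.

Once a node holds $m$ waypoints near a site, Equation 5 keeps its mean within $\iota+\sqrt{\epsilon/m}<2\zeta$ of that site. Waypoints near any other site are more than $\zeta$ from this mean, so the node can hold at most $m$ of them. During a new block, the older nodes therefore take at most $(2M-1)m$ waypoints, and a new node must be opened. Since $k\iota^2\le\epsilon$, that node can accept every later waypoint of the block. No second node is opened, which proves the first claim.

Waypoints near opposite sites are more than $2\sqrt\epsilon$ apart and cannot share a node. When the last waypoint $x$ arrives, each of the two nodes opened in its task thus contains only waypoints of its own block. Let $A$ be the one on the same side as $x$. Equation 3, applied at the site of $A$, and Equation 12 give $\mu(A\cup\{x\})\le\epsilon$. Some existing node therefore receives $x$, which proves the second claim.

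Every final node mean is within $2\zeta$ of a site, and hence farther than $\gamma$ from the origin. The estimate fails. Letting $\iota\to0$, then $L\to\infty$, and then $a\downarrow\max(\sqrt\tau,\gamma-\sqrt\epsilon)$ completes the proof. $\square$

These targets depend on $M$, but a fixed target already separates the two orders. Let each task consist of one waypoint near the origin, emitted by $q_*$, followed by one near $he_1$, where $h^2=7\epsilon/4$. As $\iota\to0$, a task has $\mu\to7\epsilon/8$, while a task together with any third waypoint has $\mu\to7\epsilon/6$. For small $\iota$, `Learn-Structure` therefore makes each task its own node, and its error exceeds $0.6\sqrt\epsilon$ for every $M$. The error of best-first merging tends to zero by Corollary 6.

### 4.3 Performance of Other Methods

The next theorem gives lower bounds for the exponent, the number of tasks, and the rate of convergence.

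**Theorem 10.** *(a) Best-first merging has $F(M)\ge f(\gamma)^M$ for every $M$. If $\epsilon\le2\gamma^2$, the same holds for every merging method.*

*(b) If $Mp_*\le\epsilon/(10\gamma^2)$, there is a target with $2\sqrt\tau\le\gamma$ on which every method that returns an $\epsilon$-compact partition fails with probability at least $1/2$.*

*(c) Consider any estimator that returns at most $v$ states. There is a target with bounded support on which it $\gamma$-represents $q_*$ with probability at most $v\omega_d(\gamma/2)^d$. In this target, $p_*=2^{-d}$ and $q_*$ emits uniformly from $u^*+[-1,1]^d$.*

*Proof.* (a) Fix $a>\max(\gamma,\sqrt\tau)$ and an integer $k>\epsilon/(2\gamma^2)$. A task emits $k$ waypoints near $ae_1$, then $k$ near $-ae_1$, and then the last waypoint of Section 4.1. Take $\iota<a-\gamma$ with $T\iota^2\le\min(\epsilon,2\gamma^2)$.

If every task is bad, all waypoints lie in two balls, both farther than $\gamma$ from the origin. Success then requires a node that meets both balls. Such a node has $\mu>2\gamma^2$, so it is infeasible when $\epsilon\le2\gamma^2$.

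For best-first merging with any $\epsilon$, consider $t=T\iota^2$. No node of $\mathcal P_t$ meets both balls, and compactness forces the waypoints of each ball into a single node. By Equation 4, the union of these two nodes has $\mu\ge2k\gamma^2>\epsilon$. Hence $\mathcal P_\epsilon=\mathcal P_t$, and the estimate fails. In both cases, let $\iota\to0$ and then $a\downarrow\max(\gamma,\sqrt\tau)$.

(b) Let each task have four waypoints. Every state emits near $2\gamma e_1$ except $q_*$, which emits near the origin and can occur only last. By Markov's inequality, with probability at least $1/2$ there are at most $\epsilon/(5\gamma^2)$ visits to $q_*$. Equation 3 then shows that, for small $\iota$, the set of all waypoints has
$$\mu\le\frac\epsilon{5\gamma^2}(2\gamma+\iota)^2+T\iota^2\le\epsilon.$$
The only compact partition is a single node. Its mean is at distance at least $3\gamma/2-\iota>\gamma$ from the origin.

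(c) For $u^*\in[-1,1]^d$, take a two-state target whose states are independent over time. The state $q_*$ is as in the statement, and the other state emits uniformly from the rest of $[-2,2]^d$. For every $u^*$, the waypoints are independent and uniform on $[-2,2]^d$, so the law of the estimate does not depend on $u^*$. Balls of radius $\gamma$ about its means cover at most a fraction $v\omega_d(\gamma/2)^d$ of $[-1,1]^d$. Averaging over $u^*$ proves the claim. $\square$

### 4.4 Discussion of Results

Theorems 5 and 10(a) together show that best-first merging satisfies
$$\lim_{M\to\infty}F(M)^{1/M}=1-p_*\left(1-\frac\tau{\gamma^2}\right)\qquad\text{for all }\epsilon>0\text{ and }\gamma>\sqrt\tau.$$
This is the exponent that Equation 6 gives when no waypoints are merged at all. For $\gamma\le\sqrt\tau$ we have $F(M)=1$, so the range of $\gamma$ is also exact.

The threshold $\epsilon$ still affects how soon the decay begins. By Theorem 10(b), the term $\epsilon/(p_*\gamma^2)$ in Corollary 6(a) is necessary for every compact method, up to the logarithm and the constant.

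Likewise, Theorem 8(b) shows that best-first merging uses the smallest possible order of states. Theorem 10(c) shows that no estimator with that many states can guarantee error $o(M^{-1/(d+2)})$. The rate in Corollary 6(c) is thus optimal for models of that size, up to its logarithm.

## 5 Conclusions

We determined how the accuracy of a state-merged CDHMM depends on the order of merging. The error floor in Equation 1 disappears for every merging method. The additive term $\sqrt\epsilon$ is unavoidable when waypoints are merged as they arrive. Best-first merging removes it, with the same threshold, the same order of running time, and a nearly minimal number of states.

Our argument gives a constant $c_d=d^{O(d)}$ in Lemma 4, which is too large to give useful numbers for the data sets of PRP. At those sample sizes, the bound to use is Theorem 9, which has no hidden constant and covers both orders. We do not know the best dependence on $d$, or whether the logarithms in Lemma 4 and Theorem 8(a) are necessary. We also leave open whether the error of `Learn-Structure` tends to zero when all emissions are Gaussian.
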